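# Connecting the Efficient Solutions of Any 0/1 Problem Requires Large Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subseteq\{0,1\}^n$ be any feasible set. Suppose that a symmetric adjacency relation on $X$, fixed before the costs are known, connects the efficient set for every pair of linear objectives (with coefficients of any sign and size). We prove that some two adjacent solutions differ in a constant fraction of the Hamming diameter of $X$, and that the relation uses at least $|X|^{c}-1$ different exchanges. Here $c>0$ is a very small absolute constant, and both bounds are optimal up to the constants. We also show that the adjacency graph has diameter $O(\log^2 n)$ and a neighbourhood of size $|X|^{\Omega(1/(\log\log|X|)^2)}$. For spanning trees in complete graphs, assignments and paths in complete layered networks, the last bound improves to $|X|^{\Omega(1)}$. In particular, polynomially many exchanges connect the efficient sets of a combinatorial problem if and only if it has polynomially many feasible solutions.

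## 1 Introduction and General Results

We study bicriteria problems

$$\min\ (f_1(x),f_2(x))\qquad\text{s.t. } x\in X,$$

where $\emptyset\ne X\subseteq\{0,1\}^n$ and $f_1,f_2$ are linear. A solution is *efficient* if no other solution is at least as good in both objectives and better in one. The efficient solutions form the set $X_e$.

An *adjacency* is an undirected graph $H$ with node set $X$. We call $H$ *connecting* if $X_e$ induces a connected subgraph of $H$ for every choice of $f_1,f_2$. With such an adjacency, all of $X_e$ can be reached from one efficient solution by visiting efficient solutions only.

In multiple criteria linear programming, pivoting connects the efficient basic solutions [6]. Ehrgott and Klamroth [2] showed that this fails for spanning trees and shortest paths. They closed with two questions. Does another definition of adjacency restore connectedness? And which combinatorial problems, if any, have connected efficient sets in every instance?

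Gorski, Klamroth and Ruzika [3] gave counterexamples for further problems, including knapsack and assignment problems. Positive results are known for restricted costs, for example for matroids with one binary objective [4], and adjacency remains useful for finding the extreme supported points [1]. The counterexamples treat particular problems under particular adjacencies. We treat all problems and all adjacencies together.

The complete graph is always connecting, so the real issue is how much smaller a connecting adjacency can be. With one objective, the edges of $\operatorname{conv}X$ form an exact neighbourhood for local search, see Savage [9]. This neighbourhood is small for some problems, such as spanning trees, and large for others. We show that with two objectives there are no favourable problems.

Let $x\triangle x'$ be the set of coordinates in which $x$ and $x'$ differ. The *Hamming diameter* of $X$ is $D=\max|x\triangle x'|$. For $u,v\in X$ let

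$$[u,v]=\{x\in X: x_i=u_i\text{ whenever }u_i=v_i\}.$$

For $w\in\mathbb R^n_+$ we write $w(A)=\sum_{i\in A}w_i$. The symbol $\log$ denotes the binary logarithm.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $X\subseteq\{0,1\}^n$, $u,v\in X$ and $w\in\mathbb R^n_+$ with $w(u\triangle v)>0$. Then there are two linear objectives with integer coefficients such that $X_e\subseteq[u,v]$ and $X_e$ splits into nonempty parts $E_1,E_2$ with*

$$w(x\triangle x')\ge c\,w(u\triangle v)\qquad\text{for all }x\in E_1,\ x'\in E_2.$$

A *move* of $H$ is a set $x\triangle x'$, where $xx'$ is an edge of $H$. For example, the usual adjacency of spanning trees has at most $\binom n2$ moves, each of size two.

**Theorem 2** *Let $H$ be connecting for $X$, where $|X|\ge2$. Then $H$ has a move of size at least $cD$, and it has at least $|X|^{c/4}-1$ different moves.*

The complete graph has at most $|X|^2$ moves, all of size at most $D$. So both bounds are optimal up to the value of $c$, and polynomially many moves suffice exactly when $|X|$ is polynomial.

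An adjacency could have many moves in total and still offer few at each solution. The next theorem deals with this possibility.

**Theorem 3** *Let $H$ be connecting for $X\subseteq\{0,1\}^n$ and have maximum degree $\Delta$. There are absolute constants $C,c'>0$, and constants $c_\delta>0$ depending only on $\delta>0$, such that the following hold.*

*(a) The diameter of $H$ is at most $C\log^2(n+1)$.*

*(b) If $|X|\ge4$, then $\Delta+1\ge|X|^{c'/(\log\log|X|)^2}$.*

*(c) If every $x\in X$ has at most $k$ ones, $|X|\ge(n+1)^{\delta k}$ and $n\ge2^{4/\delta}$, then $\Delta+1\ge|X|^{c_\delta}$.*

For large $p$, part (c) applies with $\delta=1/4$ to spanning trees and tours in $K_p$, to $p\times p$ assignments, and to $s$–$t$ paths through $p$ completely joined layers of $p$ nodes. Every connecting adjacency for these problems therefore has maximum degree $p^{\Omega(p)}$.

Our objectives may have large coefficients of either sign. If all solutions have the same number of ones, as in the examples just given, adding a constant makes all coefficients positive without changing $X_e$. Repeating an objective extends the results to more than two criteria.

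We use two classical results. For $S\subseteq[n]=\{1,\dots,n\}$ let $x_S$ be the restriction of $x$ to $S$, and let $X_S=\{x_S:x\in X\}$. The set $X$ *shatters* $S$ if $X_S=\{0,1\}^S$. The *VC dimension* of $X$ is the largest size of a shattered set.

**Theorem 4 ([8, 10])** *$X$ shatters at least $|X|$ sets. In particular, if $X$ has VC dimension $d$, then $|X|\le\sum_{i\le d}\binom ni\le(n+1)^d$.*

We combine this with the standard estimate

$$\sum_{i\le\gamma n}\binom ni\le(e/\gamma)^{\gamma n}\qquad(0<\gamma\le1).\tag{1}$$

**Theorem 5 ([12])** *For every $\eta>0$ there is a number $t_0(\eta)$ with the following property. Let $X$ have VC dimension at most $d$, let $\pi$ be a probability vector on $[n]$, and let $t\ge\max\{t_0(\eta),d^2\}$ be an integer. Then there are coordinates $i_1,\dots,i_t$, not necessarily distinct, with*

$$\Big|\frac1t\sum_{r=1}^t x_{i_r}-\sum_{i=1}^n\pi_ix_i\Big|\le\eta\qquad\text{for all }x\in X.$$

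Indeed, by [12] and Theorem 4, an independent sample from $\pi$ of size $t\ge 2/\eta^2$ fails with probability at most $4(2t+1)^de^{-\eta^2t/8}$. Since $d\le\sqrt t$, this is less than one for large $t$.

The proof of Theorem 1 runs as follows. If $\operatorname{conv}X$ has a long edge, we make its two ends the only efficient solutions. If all edges are short, we find a linear image of $X$ in $\mathbb Z^6$ that fills a box, except possibly near the boundary. A single lattice construction then produces the gap.

## 2 Combinatorial Problems

### 2.1 A Family of Efficient Sets

A *face* of $X$ is the set of vertices of a nonempty face of $\operatorname{conv}X$. Both $X$ and $[u,v]$ are faces, and a face of a face is a face. We ignore additive constants in linear functions, so replacing a coordinate $x_i$ by $1-x_i$ does not affect the following notions.

**Definition 1** *Let $F$ be a face of $X$, let $\Phi$ be a rational linear map, and let $\lambda$ be a rational linear function that is injective on $F$. The* selection *$E(F,\Phi,\lambda)$ consists of the minimizers of $\lambda$ in the level sets of $\Phi$ on $F$. An adjacency is* admissible *if every selection induces a connected subgraph.*

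**Lemma 1** *Every selection is the efficient set of two linear objectives with integer coefficients. Hence every connecting adjacency is admissible.*

**Proof:** A generic rational combination $\varphi$ of the components of $\Phi$ has the same level sets on $F$ as $\Phi$. Let $g$ be a rational linear function whose set of minimizers in $X$ is $F$. Put

$$f_1=\lambda+M\varphi+M'g,\qquad f_2=\lambda-M\varphi+M'g.$$

For a large integer $M$, points of $F$ in different level sets are incomparable. Within one level set, the minimizer of $\lambda$ dominates the other points. For a still larger integer $M'$, each point of $F$ dominates each point of $X\setminus F$. Finally, clear denominators. □

The two ends of an edge of $\operatorname{conv}X$ form a selection, with $\Phi$ the identity. So an admissible adjacency contains all edges of $\operatorname{conv}X$.

**Lemma 2** *Let $H$ be admissible for $X$.*

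*(a) The subgraph induced on a face $F$ is admissible for $F$.*

*(b) Let $u\in X$ and $S\subseteq[n]$. There is a map $s:X_S\to X$ with $s(\sigma)_S=\sigma$ and $s(u_S)=u$, such that joining $\sigma$ and $\sigma'$ whenever $s(\sigma)s(\sigma')$ is an edge of $H$ gives an admissible adjacency for $X_S$.*

**Proof:** Part (a) holds because selections of $F$ are selections of $X$.

For (b), let $\lambda_u(x)=\sum_i2^i|x_i-u_i|$. On $\{0,1\}^n$ this function is linear up to a constant, injective, and minimal at $u$. Let $s(\sigma)$ minimize $\lambda_u$ among all $x\in X$ with $x_S=\sigma$. Let $E=E(F,\Phi,\lambda)$ be a selection of $X_S$. Then $F'=\{x\in X:x_S\in F\}$ is a face of $X$. For small rational $\xi>0$, the selection defined by $F'$, $\Phi(x_S)$ and $\lambda(x_S)+\xi\lambda_u(x)$ equals $s(E)$. Thus $s(E)$ is connected in $H$. □

### 2.2 A Disconnected Efficient Set in Six Dimensions

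We construct a linear equation with no nontrivial solution in a box, but with a solution just outside each facet through the origin. The idea that lattice points around an empty body govern neighbourhoods in integer programming goes back to Scarf [11]. From now on $\|\cdot\|$ is the maximum norm.

**Lemma 3** *There are positive integers $\kappa$ and $N_0\ge12\kappa$ such that, for every integer $N\ge N_0$, some linear form $\varphi:\mathbb Z^6\to\mathbb Z$ has the following properties.*

*(i) The only zero of $\varphi$ in $\{0,\dots,N\}^6$ is the origin.*

*(ii) For $i=1,\dots,6$, the form $\varphi$ has a zero $g^i\in\mathbb Z^6$ with $-\kappa\le g^i_i<0$ and $N/2\le g^i_j\le5N/6$ for $j\ne i$.*

**Proof:** Let $\Lambda$ be the lattice generated by

$$\begin{aligned}
b^1&=(0,3,3,2,2,2),& b^2&=(3,0,3,2,2,2),& b^3&=(3,3,0,2,2,2),\\
b^4&=(2,2,2,0,3,3),& b^5&=(2,2,2,3,0,3),& b^6&=(2,2,2,3,3,0).
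\end{aligned}$$

It has rank five and spans the hyperplane $b_1+b_2+b_3=b_4+b_5+b_6$, which contains the all-ones vector $\mathbf 1$. The form $\ell(b)=(b_1+b_2+b_3)/6$ equals one on each generator. Checking the generators shows that every $b\in\Lambda$ satisfies

$$b_1\equiv b_2\equiv b_3,\qquad b_4\equiv b_5\equiv b_6,\qquad b_1+b_4\equiv2\ell(b)\pmod 3.$$

Let $b\in\Lambda\cap[0,3]^6$ be nonzero. Then $\ell(b)=1$, so each of its two triples is $(2,2,2)$ or a permutation of $(0,3,3)$. By the last congruence, one triple of each kind occurs. Hence

$$\Lambda\cap[0,3]^6=\{0,b^1,\dots,b^6\}.\tag{2}$$

We now perturb a multiple of $\Lambda$ so that it becomes the full integer kernel of a linear form. Choose a basis $h^1,\dots,h^5$ of $\Lambda$ with $\ell(h^j)=0$ for $j\le4$. By the Hermite normal form, $\mathbb Z^6$ has a basis $e^1,\dots,e^6$ such that $e^1,\dots,e^j$ and $h^1,\dots,h^j$ span the same real subspace for each $j\le5$.

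Define a homomorphism $B:\Lambda\to\mathbb Z^6$ by $Bh^j=e^{j+1}$. Fix an integer $a>\max_i(Bb^i)_i$ and put $B'b=Bb-a\,\ell(b)\mathbf 1$. Then $(B'b^i)_i<0$ for all $i$. Fix an integer $K$ with $\|B'b\|\le K\|b\|$ on $\Lambda$. None of these choices depends on $N$.

Let $M=\lceil4N/15\rceil$ and $Tb=Mb+B'b$. For each $j\le5$, the integer vector $Th^j-e^{j+1}$ lies in the span of $e^1,\dots,e^j$. Therefore $e^1,Th^1,\dots,Th^5$ is a basis of $\mathbb Z^6$. Let $\varphi$ be the coefficient of $e^1$ in this basis. Its set of integer zeros is $T\Lambda$.

Suppose that $Tb\in[0,N]^6$ and $M>16K$. From $(M-K)\|b\|\le N\le15M/4$ we get $\|b\|\le3$. Then $Mb_j\ge-3K$, so $b_j\ge0$ for all $j$. By (2), $b$ is zero or a generator. Generators are excluded because $(Tb^i)_i=(B'b^i)_i<0$. This proves (i).

For (ii), take $g^i=Tb^i$ and $\kappa=3K$. For $j\ne i$, the entry $g^i_j$ differs by at most $\kappa$ from $2M$ or $3M$. Since $1/2<8/15$ and $12/15<5/6$, it lies in the required range for large $N$. □

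**Lemma 4** *Let $N\ge N_0$, $0\le\alpha\le1/24$ and $0\in X$. Let $y:\mathbb Z^n\to\mathbb Z^6$ be linear, with $y(0)=0$ and*

$$\mathbb Z^6\cap[\alpha N,(1-\alpha)N]^6\ \subseteq\ y(X)\ \subseteq\ [0,N]^6.$$

*Then some selection of $X$ splits into nonempty parts $E_1,E_2$ such that $\|y\|<\alpha N+\kappa$ on $E_1$ and $\|y\|>(1/6-\alpha)N$ on $E_2$.*

**Proof:** Perturb $-\sum_jy_j$ to a rational linear function $\lambda$ that is injective on $X$, preserving all strict inequalities. Let $E=E(X,\varphi\circ y,\lambda)$, with $\varphi$ from Lemma 3.

By (i), the point of $E$ in the level set of $0$ has $y=0$. The minimizer of $\lambda$ on $X$ also lies in $E$. It maximizes $\sum_jy_j$, so it has $\|y\|\ge\lfloor N/2\rfloor>N/6$.

It remains to exclude points $x$ with

$$\alpha N+\kappa\le\|y(x)\|\le(1/6-\alpha)N.$$

Let $y_i(x)$ be a largest entry of $y(x)$. Entry $i$ of $y(x)+g^i$ lies in $[\alpha N,N/6]$, and all other entries lie in $[N/2,(1-\alpha)N]$. Hence $y(x)+g^i=y(x')$ for some $x'\in X$. The points $x$ and $x'$ lie in the same level set. The entries of $g^i$ have positive sum, so $\lambda(x')<\lambda(x)$. Thus $x\notin E$. □

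### 2.3 Generalization to Every Feasible Set

To prove Theorem 1 it suffices to find a suitable selection of $[u,v]$. We replace $X$ by $[u,v]$, delete the constant coordinates, complement coordinates and scale $w$. Throughout this subsection we may therefore assume

$$u=0\in X,\qquad v=\mathbf 1\in X,\qquad w([n])=1.$$

Put $P=\operatorname{conv}X$. We call $X$ *$\varepsilon$-fine* if $w(x\triangle x')\le\varepsilon$ for every edge $xx'$ of $P$.

The first step is rounding on a face of low dimension, a device familiar from optimization with several budget constraints [5].

**Lemma 5** *Let $X$ be $\varepsilon$-fine, let $A_1,\dots,A_k\subseteq[n]$ and $p\in P$, and let $\psi$ be an affine function. Then some $x\in X$ satisfies $\psi(x)\ge\psi(p)$ and*

$$\Big|\sum_{i\in A_j}w_i(x_i-p_i)\Big|\le2^k\varepsilon\qquad(j=1,\dots,k).$$

**Proof:** Consider the polytope of all points of $P$ at which the $k$ weighted sums have the same values as at $p$. Let $p'$ be a vertex of it that maximizes $\psi$. Then $p'$ lies in a face $P'$ of $P$ of dimension at most $k$. The projection onto some set of at most $k$ coordinates is injective on $P'$, so $P'$ has at most $2^k$ vertices.

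The graph of $P'$ is connected. Hence any two of its vertices, and by convexity any two of its points, have $w$-weighted $\ell_1$-distance at most $2^k\varepsilon$. Take for $x$ a vertex of $P'$ that maximizes $\psi$. □

**Lemma 6** *Let $\omega_k=3^{-2^k}/(2k)$, and let $X$ be $\varepsilon$-fine with $\varepsilon\le2^{-k}\omega_k/6$. There are disjoint sets $A_1,\dots,A_k$, each of weight at least $\omega_k$, such that for every $\sigma\in\{0,1\}^k$ some $x\in X$ is identically $\sigma_j$ on $A_j$ for all $j$. In particular, $X$ has VC dimension at least $k$.*

**Proof:** An edge path of $P$ from $0$ to $\mathbf 1$ changes every coordinate. Thus $w_i\le\varepsilon\le1/(2k)$ for all $i$. We can therefore choose disjoint sets $A_1,\dots,A_k$ greedily, with weights between $1/(2k)$ and $1/k$.

Treat the $2^k$ patterns $\sigma$ in turn. As long as all $w(A_j)\ge\omega_k$, Lemma 5 with $p=\frac12\mathbf 1$ gives $x\in X$ whose ones and zeros each carry at least a third of the weight of every $A_j$. Replace $A_j$ by $\{i\in A_j:x_i=\sigma_j\}$. This realizes $\sigma$ and preserves the patterns realized earlier. Each weight shrinks by a factor of at most three per step, so it never falls below $\omega_k$. □

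We now fix the constants. Let

$$\eta=10^{-4},\qquad\theta=1/30,\qquad G=(\eta\mathbb Z)^6\cap[\theta,1-\theta]^6.$$

Choose $\gamma\in(0,1)$ with $(e/\gamma)^\gamma<e^{\theta^2/16}$. For a positive integer $d$, let $R=2^m$ be the power of two in $[d^2,2d^2)$, and let $N=1000R$. Choose $k\ge6$ so large that, for every $d\ge k$,

$$R\ge\max\{N_0,t_0(\eta)\},\qquad\gamma^{|G|}d\ge6m,\tag{3}$$

$$e^{\theta^2r/8}-64\ge(N+1)^6e^{\theta^2r/16}\qquad\text{for all }r\ge\gamma^{|G|}d.\tag{4}$$

This is possible because $N$ is polynomial in $d$. Finally put

$$\omega=\omega_k,\qquad\varepsilon=\min\{2^{-k}\omega/6,\ \eta\omega/64\}.$$

In the next two lemmas $X$ is $\varepsilon$-fine, $d\ge k$ is its VC dimension, and $R,m,N$ are the numbers belonging to $d$. Using the first six sets of Lemma 6, define $z:P\to[0,1]^6$ by

$$z_j(x)=\frac1{w(A_j)}\sum_{i\in A_j}w_ix_i.$$

There is a set $V\subseteq X$ of 64 points with $z(V)=\{0,1\}^6$. For $q\in G$ let $X(q)=\{x\in X:\|z(x)-q\|\le\eta\}$.

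**Lemma 7** *If $X$ shatters $S\ne\emptyset$ and $q\in G$, then $|X(q)_S|\ge e^{\theta^2|S|/8}-64$.*

**Proof:** For $\tau\in\{-1,1\}^S$ put $\psi_\tau(x)=\sum_{i\in S}\tau_i(2x_i-1)$. Since $S$ is shattered, some $x^\tau\in X$ has $\psi_\tau(x^\tau)=|S|$. The point $(q-\theta z(x^\tau))/(1-\theta)$ lies in $[0,1]^6$, so it equals $z(p')$ for some $p'\in\operatorname{conv}V$. Thus $p=\theta x^\tau+(1-\theta)p'$ lies in $P$ and has $z(p)=q$.

If $\psi_\tau>-\theta|S|/2$ on $V$, then $\psi_\tau(p)\ge\theta|S|/2$. In that case Lemma 5, applied to $A_1,\dots,A_6$, gives $x\in X(q)$ with $\psi_\tau(x)\ge\theta|S|/2$. So for every $\tau$, either a point of $V$ has $\psi_\tau\le-\theta|S|/2$, or a pattern in $X(q)_S$ has $\psi_\tau\ge\theta|S|/2$.

For uniformly random $\tau$, each of these $64+|X(q)_S|$ events has probability at most $e^{-\theta^2|S|/8}$, by Hoeffding's inequality. The union bound gives the claim. □

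So far, $z$ only comes close to prescribed values, whereas Lemma 4 needs them to be attained exactly. We round $z$ to an integer map of polynomial range, and then correct the remaining error with a few coordinates used as binary digits.

**Lemma 8** *There is a linear map $y$ that satisfies the assumptions of Lemma 4 with $\alpha=1/24$, and for which $\|y(x)-999R\,z(x)\|\le2R$ on $X$.*

**Proof:** Apply Theorem 5 with $t=999R$ to each of the six probability vectors defining $z$. Counting the sampled ones gives a linear map $y':X\to\{0,\dots,999R\}^6$ with

$$\|y'(x)-999R\,z(x)\|\le R/10.\tag{5}$$

We construct sets $Z(q)\subseteq X(q)$, for $q\in G$, such that $y'$ is constant on each of them and all of them shatter one common set. Start with a set $S$ of size $d$ shattered by $X$, and treat the points $q\in G$ in turn.

As long as $|S|\ge\gamma^{|G|}d$, Lemma 7 and (4) show that some level set $Z(q)$ of $y'$ on $X(q)$ has at least $e^{\theta^2|S|/16}$ patterns on $S$. By Theorem 4, estimate (1) and the choice of $\gamma$, the set $Z(q)$ shatters a subset of $S$ of size at least $\gamma|S|$. Replace $S$ by this subset and continue.

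The final set $S$ is shattered by every $Z(q)$. By (3), it contains $6m$ distinct coordinates $i(j,r)$, where $1\le j\le6$ and $0\le r<m$. Define

$$y''_j(x)=\sum_{r=0}^{m-1}2^rx_{i(j,r)},\qquad y=y'+y''.$$

Then $y''$ maps $X$, and also every $Z(q)$, onto $\{0,\dots,R-1\}^6$. Hence $y(X)\subseteq[0,N]^6$, and the asserted estimate follows from (5).

Let $Y$ be an integer point of $[N/24,23N/24]^6$. The numbers $(Y_j-R/2)/(999R)$ lie in $[0.04,0.96]$. So there is $q\in G$ with

$$\big\|999R\,q-\big(Y-\tfrac R2\mathbf 1\big)\big\|\le R/10.$$

Let $Y'$ be the value of $y'$ on $Z(q)$. By (5) and the definition of $X(q)$, we have $\|Y'-999R\,q\|\le R/5$. The entries of $Y-Y'$ are therefore integers in $[R/5,4R/5]$. Some $x\in Z(q)$ has $y''(x)=Y-Y'$, and then $y(x)=Y$. □

**Proof of Theorem 1:** Put $c=\min\{\varepsilon,\omega/20\}$. If $X$ is not $\varepsilon$-fine, the two ends of an edge with $w(x\triangle x')>\varepsilon$ form the required selection.

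Otherwise take $E_1,E_2$ from Lemmas 4 and 8. For $x\in E_1$ and $x'\in E_2$, some index $j$ satisfies

$$y_j(x')-y_j(x)>N/8-N/24-\kappa\ge82R.$$

Lemma 8 gives $z_j(x')-z_j(x)\ge78/999>1/20$. Hence $w(x\triangle x')\ge w(A_j)/20\ge c$.

In both cases Lemma 1 supplies the objectives. □

### 2.4 The Number of Moves

Theorem 1 allows arbitrary weights. We now choose them to measure how much information each coordinate carries about a random solution.

**Lemma 9** *Let $\beta>0$. Suppose that each $u\in X$ has a family $\mathcal M(u)$ of at most $K$ subsets of $[n]$ with the following property: for all $v\in X$ and $w\in\mathbb R^n_+$, some $A\in\mathcal M(u)$ satisfies $A\subseteq u\triangle v$ and $w(A)\ge\beta\,w(u\triangle v)$. Then $|X|\le K^{4/\beta}$.*

**Proof:** Let $v$ be uniformly distributed on a nonempty set $Y\subseteq X$. Inspect its coordinates one at a time, in an order that may depend on the values already seen. When coordinate $i$ is inspected, put $w_i=\ln(1/\rho)$, where $\rho$ is the conditional probability of the value found. The product of these probabilities is $1/|Y|$, so $w([n])=\ln|Y|$.

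Fix $u\in X$ and $A\subseteq[n]$. Let $Z_A=e^{w(A)}$ if $A\subseteq u\triangle v$, and let $Z_A=0$ otherwise. This variable is a product of one factor per inspection. The factor is $1$ for $i\notin A$. For $i\in A$ it is $e^{w_i}$ if $v_i\ne u_i$, and $0$ otherwise. Each factor has conditional expectation at most one, so $\mathbb E Z_A\le1$.

By assumption, $e^{\beta w(u\triangle v)}\le\sum_{A\in\mathcal M(u)}Z_A$. Jensen's inequality yields

$$\mathbb E\,w(u\triangle v)\le L:=\frac{\ln K}{\beta}.\tag{6}$$

Now take $Y=X$, fix $u$, and inspect in two phases. In the first phase, as long as some uninspected coordinate differs from $u$ with conditional probability $p\le1/2$, inspect the first such coordinate. In the second phase, inspect the remaining coordinates in increasing order. Let $I$ and $J$ be the random sets of coordinates inspected in the two phases.

For $0\le p\le1/2$ we have $(1-p)\ln\frac1{1-p}\le p\ln\frac1p$. Applying this at every step of the first phase gives

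$$\mathbb E\,w(I)\le2\,\mathbb E\,w(I\cap(u\triangle v)).\tag{7}$$

Condition on the outcome of the first phase. Then $J$ is fixed and $v$ is uniform on a set $Y'$. The second phase is an inspection of $Y'$, whose coordinates in $I$ are constant. By (6), $w(u'\triangle v)$ has conditional expectation at most $L$ for each $u'\in Y'$.

Choose $u'$ uniformly from $Y'$, independently of $v$. Each $i\in J$ has $u'_i\ne u_i$ with probability greater than $1/2$. For given $v$, each $i\in J\setminus(u\triangle v)$ therefore lies in $u'\triangle v$ with probability greater than $1/2$. It follows that

$$\mathbb E\,w(J\setminus(u\triangle v))\le2L.\tag{8}$$

Combining (6), (7) and (8), we obtain

$$\ln|X|=\mathbb E\,w(I)+\mathbb E\,w(J)\le2\,\mathbb E\,w(u\triangle v)+2L\le4L.\qquad\square$$

**Proof of Theorem 2:** A connecting adjacency has an edge between the sets $E_1$ and $E_2$ of Theorem 1. So whenever $w(u\triangle v)>0$, it has a move $A\subseteq u\triangle v$ with $w(A)\ge c\,w(u\triangle v)$. Unit weights and a pair $u,v$ at distance $D$ give the first claim. For the second, apply Lemma 9 with $\beta=c$, letting each $\mathcal M(u)$ consist of all moves and the empty set. □

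### 2.5 Diameter and Degree

**Lemma 10** *For every $\zeta>0$ there is an integer $C_\zeta$ with the following property. Let $H$ be admissible for $X$, let $X$ shatter $S$, and let $u\in X$ and $\sigma\in\{0,1\}^S$. Then some $x\in X$ within $C_\zeta$ steps of $u$ in $H$ satisfies $|x_S\triangle\sigma|\le\zeta|S|$.*

**Proof:** By Lemma 2(b) we may assume $X=\{0,1\}^S$. It suffices to show that a bounded number of steps reduces the Hamming distance to $\sigma$ to at most $41/42$ of its value, since this can be repeated. By Lemma 2(a) we may restrict to $[u,\sigma]$. So let $X=\{0,1\}^m$, $u=0$ and $\sigma=\mathbf 1$.

The graph $H$ contains all edges of the cube. If $m<6N_0$, we reach $\sigma$ along these edges. Otherwise let $N=\lfloor m/6\rfloor$, and let $y_1,\dots,y_6$ count the ones in six disjoint sets of $N$ coordinates. Lemma 4 with $\alpha=0$ gives an edge $xx'$ of $H$ such that $x$ has at most $6\kappa+5$ ones and $x'$ has more than $N/6\ge m/42$ ones. Walk from $0$ to $x$ along cube edges, and then to $x'$. □

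**Proof of Theorem 3:** We prove all three parts for admissible adjacencies, which suffices by Lemma 1.

(a) As in Naddef's diameter bound for 0/1 polytopes [7], we repeatedly shrink the face between two points. Let $u\ne v$ and $F=[u,v]$. Let $S$ be a largest set shattered by $F$, and put $d=|S|$.

By (1), a Hamming ball of radius $d/50$ in $\{0,1\}^S$ has at most $2^{d/2}$ points. Averaging over the centres, we find $\sigma\in\{0,1\}^S$ such that at most $2^{-d/2}|F|$ points $x\in F$ satisfy $|x_S\triangle\sigma|\le d/50$.

Apply Lemma 10 within $F$, with $\zeta=1/100$. In a bounded number of steps we move from $u$ and $v$ to points $u',v'\in F$ that each differ from $\sigma$ in at most $d/100$ coordinates of $S$. Every point of $[u',v']\subseteq F$ then differs from $\sigma$ in at most $d/50$ coordinates of $S$. With Theorem 4 we get

$$\log|[u',v']|\le\log|F|-\frac d2\le\Big(1-\frac1{2\log(n+1)}\Big)\log|F|.$$

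Initially $\log|F|\le n$. After $O(\log^2(n+1))$ repetitions the face has a single point, and the two walks have met.

(b) Let $u,v\in X$ and $w\in\mathbb R^n_+$ with $w(u\triangle v)>0$. Complement coordinates so that $u=0$. The face $[u,v]$ has VC dimension at most $\log|X|$. Apply Theorem 5 to it, with $\eta=1/2$ and $\pi$ proportional to $w$ on $u\triangle v$ and zero elsewhere. This gives a set $S$ of $O(\log^2|X|)$ coordinates such that every $x\in[u,v]$ with $x_S=v_S$ satisfies

$$w(u\triangle x)\ge\tfrac12\,w(u\triangle v).$$

Apply Lemma 2 to $[u,v]$, $u$ and $S$, and then apply part (a) to $[u,v]_S$. We find such a point $x$ within $r$ steps of $u$, where $r=O((\log\log|X|)^2)$ does not depend on $u$, $v$ or $w$.

Let $\mathcal M(u)$ consist of the sets $u\triangle x$ for all $x$ within $r$ steps of $u$. It contains the empty set and has at most $(\Delta+1)^r$ members. Lemma 9 with $\beta=1/2$ gives $|X|\le(\Delta+1)^{8r}$.

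(c) Fix $u\in X$ and put $\zeta=\delta/4$. Every shattered set $S$ has at most $k$ elements. By Lemma 10 with $\sigma=\mathbf 1$, it consists of a subset of the ones of a point within $C_\zeta$ steps of $u$, together with at most $\zeta k$ further coordinates. Counting shattered sets and using Theorem 4 gives

$$|X|\le(\Delta+1)^{C_\zeta}\,2^k\,(n+1)^{\zeta k}\le(\Delta+1)^{C_\zeta}(n+1)^{\delta k/2}\le(\Delta+1)^{C_\zeta}|X|^{1/2}.$$

So we may take $c_\delta=1/(2C_\zeta)$. □

## 3 Conclusions and Future Research

The two questions of [2] have a common answer. Whatever the problem and whatever the cost-independent adjacency, connectedness for all pairs of linear objectives requires exchanges comparable to the Hamming diameter. It also requires a number of moves that is polynomially related to the number of feasible solutions.

This applies in particular to adjacency along the edges of $\operatorname{conv}X$. Our proofs use only admissibility, which passes to faces. If edge adjacency is connecting, then the conclusions of Theorems 2 and 3 hold for the graph of every face of the polytope.

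The results do not cover adjacencies that depend on the costs, searches that pass through dominated solutions, or restricted costs as in [4]. They are worst-case statements, so they are consistent with the good performance of neighbourhood search on the random instances reported in [2].

Two questions remain open. First, the constant $c$ obtained in Section 2.3 is extremely small, so Theorems 1 and 2 are informative only asymptotically. Its best value is unknown. Second, we have not shown that the factor $(\log\log|X|)^2$ in Theorem 3(b) can be removed for general $X$. This would follow if the diameter of every connecting adjacency were bounded by an absolute constant.
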